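\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title[A short proof of a Gaussian limit for Pfaffian processes]{A short proof of a Gaussian limit theorem for Pfaffian point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang and Xu proved a central limit theorem for the number of points of a Pfaffian point process with the finite-rank commutator property, under boundedness assumptions and provided that the variance diverges and controls certain trace norms and inner products. We give a short proof based on one Schur complement identity. The hypotheses are those used in their proof: cyclic integrals of the kernel are assumed to equal traces, and the inner product condition is read with an adjoint, which changes nothing when the diagonal block of the kernel is self-adjoint. The same identity gives their central limit theorem for scaled step functions in the $\mathrm{Sine}_4$ and $\mathrm{Sine}_1$ processes.
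\end{abstract}

\maketitle

\section{Introduction}

For a determinantal point process with Hermitian kernel, the number of points is asymptotically normal as soon as its variance diverges. The orthogonal and symplectic matrix ensembles lead instead to Pfaffian point processes. Their kernels are $2\times2$ matrices and usually do not define self-adjoint operators, so the determinantal argument does not apply directly. This note gives a short proof of the central limit theorem that Wang and Xu \cite{WX} obtained in this setting.

We start with the notation. Let $\mu$ be a Radon measure on a locally compact Polish space $X$, and let $\xi$ be a random locally finite configuration in $X$ with law $\mathbb P$. Its correlation function $\rho_k$ is the density of its $k$-th factorial moment measure with respect to $\mu^k$. We consider kernels
\begin{equation}\label{eq:K}
K(x,y)=\lambda\begin{pmatrix}a(x,y)&d(x,y)\\ b(x,y)&a(y,x)\end{pmatrix},\qquad \lambda\in\{\tfrac12,1\},
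\end{equation}
with complex entries and with $b$ and $d$ antisymmetric. The process is \emph{Pfaffian} with kernel $ZK$ if, for all $k$,
\[
\rho_k(x_1,\dots,x_k)=\Pf\big[ZK(x_i,x_j)\big]_{i,j=1}^k,\qquad Z=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]

The basic examples live on $\mathbb R$ with Lebesgue measure. Put
\[
S(x)=\frac{\sin\pi x}{\pi x},\qquad IS(x)=\int_0^xS(r)\,dr,\qquad \sigma(x)=IS(x)-\tfrac12\sgn x .
\]
The $\mathrm{Sine}_4$ process ($\lambda=\frac12$) and the $\mathrm{Sine}_1$ process ($\lambda=1$) are given by
\[
K_{\mathrm{Sine}_4}(x,y)=\frac12\begin{pmatrix}S&S'\\ IS&S\end{pmatrix}(x-y),\qquad
K_{\mathrm{Sine}_1}(x,y)=\begin{pmatrix}S&S'\\ \sigma&S\end{pmatrix}(x-y).
\]
We are interested in the linear statistics $S_\varphi=\sum_{x\in\xi}\varphi(x)$, and in particular in the total number of points $\#_X$.

Costin and Lebowitz \cite{CL} proved a central limit theorem (CLT) for the number of points of the sine processes in a long interval, and Soshnikov \cite{So} developed their cumulant method for determinantal processes with Hermitian kernels. For general $\beta$, counting statistics were treated by Killip \cite{Ki} for the circular ensembles and by Kritchevski, Valk\'o and Vir\'ag \cite{KVV} for $\mathrm{Sine}_\beta$. Smooth statistics of $\mathrm{Sine}_\beta$ were treated by Lebl\'e \cite{Le} and Lambert \cite{La}. Kargin \cite{Ka} proved a CLT for a class of Pfaffian processes with kernels of finite rank. Wang and Xu allow infinite rank and impose the algebraic condition recalled next.

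Write $A,B,D,A^\dagger$ for the operators on $L^2(X,\mu)$ with kernels $a(x,y)$, $b(x,y)$, $d(x,y)$, $a(y,x)$, and $K$ for the block operator with kernel \eqref{eq:K}. The upper left entry of a $2\times 2$ matrix is denoted by $[\,\cdot\,]_{11}$, and $u\otimes v$ is the operator $\langle\,\cdot\,,v\rangle u$. As in \cite[(2.13)--(2.15)]{WX}, we assume that traces can be computed by integration. Precisely, in Theorem~\ref{thm:main} the entries of the product below are integrable, and
\begin{equation}\label{eq:trace}
\int_{X^k}\big[K(x_1,x_2)K(x_2,x_3)\cdots K(x_k,x_1)\big]_{11}\,d\mu^k=\Tr\,[K^k]_{11},\qquad k\geqslant1 .
\end{equation}
The proof will show that $[K^k]_{11}$ is trace class. For $k\geqslant2$ the assumption is automatic when $A,B,D$ are Hilbert--Schmidt.

\begin{definition}[\cite{WX}]\label{def:frcp}
The process has the \emph{finite-rank commutator property} (FRCP) if
\[
F:=A^\dagger B-BA=\sum_{i=1}^Nf^{(i)}\otimes g^{(i)},\qquad
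H:=DB-\alpha A^2-\beta A=\sum_{i=1}^Nh^{(i)}\otimes e^{(i)}
\]
for some $f^{(i)},g^{(i)},h^{(i)},e^{(i)}\in L^2(X,\mu)$ and $\alpha,\beta\in\mathbb C$, where $\alpha+\beta=1$ if $\lambda=\frac12$ and $\alpha+\beta=0$ if $\lambda=1$.
\end{definition}

The main theorem of \cite{WX} is the following.

\begin{theorem}\label{thm:main}
Let $\mathbb P_L$, $L\geqslant0$, be Pfaffian point processes on $(X_L,\mu_L)$ that satisfy \eqref{eq:trace} and have FRCP with the same $N$. All other data may depend on $L$. Put $V_L=\Var_{\mathbb P_L}(\#_{X_L})$, and suppose that, as $L\to\infty$,
\begin{itemize}
\item[(i)] $V_L\to\infty$;
\item[(ii)] $A_L,B_L,D_L,A_L^\dagger$ are bounded, and $\sup_L(\|A_L\|+\|A_L^\dagger\|+|\alpha_L|+|\beta_L|)<\infty$;
\item[(iii)] $A_L$ is trace class and $\|A_L-A_L^2\|_1=o(V_L^\delta)$ for some $\delta>0$;
\item[(iv)] for all fixed $m,n\geqslant0$ and $1\leqslant i,j\leqslant N$,
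\[
\langle A_L^nu,v\rangle=o(V_L)\quad\text{for}\quad u\in\big\{D_LA_L^{\dagger m}f_L^{(i)},\,h_L^{(i)}\big\},\quad v\in\big\{g_L^{(j)},\,e_L^{(j)}\big\}.
\]
\end{itemize}
Then $(\#_{X_L}-\mathbb E\,\#_{X_L})/\sqrt{V_L}$ converges in distribution to $N(0,1)$.
\end{theorem}

\begin{remark*}
In \cite{WX} the inner products in (iv) are printed as $\langle u,A_L^nv\rangle$. This is the same condition when $A_L$ is self-adjoint, as it is in all the applications there. In general we read it as $\langle u,A_L^{*n}v\rangle$, which is what the original proof needs: its vectors come from the products $(u\otimes v)A^n=u\otimes A^{*n}v$ in \cite[(2.16)]{WX}. Neither proof treats the condition without the adjoint when $A_L\ne A_L^*$.
\end{remark*}

The same method gives the application to step functions, \cite[Theorem 1.3]{WX}.

\begin{theorem}\label{thm:step}
Let $\varphi=\sum_{i=1}^M\gamma_i\chi_{(p_i,q_i)}$, where $M\geqslant1$, $\gamma_i\in\mathbb R\setminus\{0\}$, and the intervals are nonempty, bounded and disjoint. Put $\varphi_L(x)=\varphi(x/L)$. For the $\mathrm{Sine}_4$ and $\mathrm{Sine}_1$ processes, $\Var(S_{\varphi_L})\asymp\log L$ as $L\to\infty$, and
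$(S_{\varphi_L}-\mathbb E S_{\varphi_L})/\sqrt{\Var(S_{\varphi_L})}$
converges in distribution to $N(0,1)$.
\end{theorem}

We keep the plan of Wang and Xu, which is to bound the cumulants by splitting $[K^k]_{11}$ into a polynomial in $A$ and products of at most $k/2$ operators of rank one. They obtain the splitting by expanding $[K^k]_{11}$ into words, commuting $B$ through each word, and resumming. Here it comes for all $k$ at once from the identity in Lemma~\ref{lem:schur}, and the polynomial part is controlled by evaluating one rational function at $0$ and $1$. Generating functions also remove the need for their decomposition of permutations into Pfaffian cycles, their resummation over pairs of partitions, and their recursion for Stirling numbers.

Two ideas are taken from Tracy and Widom. The derivation of the cumulant formula from $\Pf^2=\det$ follows \cite[\S\S2--3]{TW98}; see also Rains \cite[\S8]{Ra}. The reduction of a matrix kernel to a scalar kernel plus a finite-rank term goes back to \cite{TW96}. Bothner and Jaconelli \cite{BJ} carry out such a reduction for Fredholm determinants of kernels of derived type, using relations of the same form as FRCP. Lemma~\ref{lem:schur} is a version of this reduction for one block of the formal resolvent, so it needs no determinants and no invertibility assumption.

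Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:step} in Section~\ref{sec:sine}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

All power series in this paper are formal. Traces, expectations and the symbols $O$ and $o$ are applied to each coefficient separately. The cumulants of a random variable $\eta$ with finite moments are given by $\log\mathbb Ee^{z\eta}=\sum_{n\geqslant1}c_n(\eta)z^n/n!$. We use the following standard criterion.

\begin{lemma}[Janson {\cite[Theorem 1]{Ja}}]\label{lem:janson}
Let $\eta_L$ be real random variables with finite moments and positive variance. If $c_n(\eta_L)=o(\Var(\eta_L)^{n/2})$ for every sufficiently large $n$, then $(\eta_L-\mathbb E\eta_L)/\sqrt{\Var(\eta_L)}$ converges in distribution to $N(0,1)$.
\end{lemma}

Suppose that the cyclic products in \eqref{eq:trace} are integrable. For a bounded measurable function $\psi$, put
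\[
\tau_k(\psi)=\int_{X^k}\psi(x_1)\cdots\psi(x_k)\big[K(x_1,x_2)\cdots K(x_k,x_1)\big]_{11}\,d\mu^k .
\]
The $(2,2)$ entry gives the same integral. Indeed, $K(y,x)$ is the adjugate of $K(x,y)$, and taking adjugates reverses products and exchanges the diagonal entries.

\begin{proposition}\label{prop:cum}
For every bounded measurable $\varphi:X\to\mathbb R$, the statistic $S_\varphi$ has finite moments, and
\begin{equation}\label{eq:cum}
\sum_{n\geqslant1}c_n(S_\varphi)\frac{z^n}{n!}=\sum_{k\geqslant1}\frac{(-1)^{k-1}}k\,\tau_k(e^{z\varphi}-1).
\end{equation}
\end{proposition}

\begin{proof}
Fix $x_1,\dots,x_k$ and form the $2k\times2k$ matrices $R=[K(x_i,x_j)]$, $J=\diag(Z,\dots,Z)$ and $\Theta=\diag(t_1,t_1,\dots,t_k,t_k)$. Expanding the Pfaffian according to the pairs taken from $J$, and then using $\Pf^2=\det$, we get
\[
\sum_{I\subset\{1,\dots,k\}}\rho_{|I|}(x_I)\prod_{i\in I}t_i=\Pf\big(J+\Theta^{1/2}JR\,\Theta^{1/2}\big)=\exp\big(\tfrac12\tr\log(1+\Theta R)\big).
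\]
Comparing the coefficients of $t_1\cdots t_k$ gives $\rho_k=\sum_{\mathcal P}\prod_{I\in\mathcal P}T_I$, where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ and, for $|I|=j$,
\[
T_I=\frac{(-1)^{j-1}}{2j}\sum_{\text{orderings }(i_1,\dots,i_j)\text{ of }I}\tr\big(K(x_{i_1},x_{i_2})\cdots K(x_{i_j},x_{i_1})\big).
\]
In particular every $\rho_k$ is integrable, so all moments are finite. The integral of $T_I\prod_{i\in I}\psi(x_i)$ is $(-1)^{j-1}(j-1)!\,\tau_j(\psi)$. Hence, by the exponential formula,
\[
1+\sum_{k\geqslant1}\frac{t^k}{k!}\int_{X^k}\psi(x_1)\cdots\psi(x_k)\,\rho_k\,d\mu^k=\exp\sum_{j\geqslant1}\frac{(-1)^{j-1}}j\,\tau_j(\psi)\,t^j .
\]
On substituting $t\psi=e^{z\varphi}-1$, the left side becomes $\mathbb E\prod_{x\in\xi}e^{z\varphi(x)}=\mathbb Ee^{zS_\varphi}$.
\end{proof}

The next identity holds for any bounded $A,B,D,A^\dagger$. Functions act as multiplication operators. For Theorem~\ref{thm:main} we need only $\psi=1$, in which case $s$ is a scalar.

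\begin{lemma}\label{lem:schur}
Let $s=\lambda t\psi$. Then $\sum_{k\geqslant0}(-t)^k[(\psi K)^k]_{11}=(1+sA)\,G^{-1}$, where
\[
G=(1+sA)^2-sDsB+sD(1+sA^\dagger)^{-1}s\,(A^\dagger sB-BsA).
\]
\end{lemma}

\begin{proof}
The sum is $[(1+t\psi K)^{-1}]_{11}$, which is the inverse of the Schur complement
\[
\Sigma=1+sA-sD(1+sA^\dagger)^{-1}sB .
\]
Since $sB(1+sA)=(1+sA^\dagger)sB-s(A^\dagger sB-BsA)$, we have $\Sigma\,(1+sA)=G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We drop the index $L$, take $s=\lambda t$, and write $\tau_k=\tau_k(1)$. By FRCP, $G=Q(A)-s^2E$, where
\[
Q(x)=(1+sx)^2-s^2(\alpha x^2+\beta x),\qquad E=H-sD(1+sA^\dagger)^{-1}F .
\]
Put $r(x)=1-(1+sx)/Q(x)$. Lemma~\ref{lem:schur}, formula \eqref{eq:trace} and the geometric series for $G^{-1}$ give
\begin{equation}\label{eq:split}
\sum_{k\geqslant1}(-1)^{k-1}\tau_kt^k=\Tr r(A)-\sum_{l\geqslant1}s^{2l}\Tr\Big((1+sA)\,Q(A)^{-1}\big(E\,Q(A)^{-1}\big)^l\Big).
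\end{equation}
We estimate the coefficient of $t^k$ in the two terms on the right.

The condition on $\alpha+\beta$ says that $Q(1)=(1+t)^{2\lambda}$. So for both values of $\lambda$,
\[
r(0)=0,\qquad r(1)=\frac{\lambda t}{1+t}.
\]
The coefficient of $t^k$ in $r(x)$ is a polynomial in $x$ of degree at most $k$, and it therefore has the form $(-1)^{k-1}\lambda x+(x-x^2)r_k(x)$ with $r_k$ a polynomial. By (ii), $\|r_k(A)\|=O(1)$. By (iii), the first term of \eqref{eq:split} thus contributes $(-1)^{k-1}\lambda\Tr A+o(V^\delta)$.

In the second term, only $l\leqslant k/2$ contributes, because of the factor $s^{2l}$. Each coefficient of $E$ is a combination of $N$ operators $u\otimes v$ with $u,v$ as in (iv). The contribution is therefore a sum of a bounded number of terms, each a bounded multiple of a trace
\begin{equation}\label{eq:rankone}
\Tr\big(A^{n_1}(u_1\otimes v_1)\cdots A^{n_l}(u_l\otimes v_l)\big)=\prod_{j=1}^l\langle A^{n_j}u_j,v_{j-1}\rangle,\qquad v_0=v_l,
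\end{equation}
in which all powers of $A$ and $A^\dagger$ are at most $k$. By (iv) this trace is $o(V^l)$. We conclude that
\[
\tau_k=\lambda\Tr A+\varepsilon_k,\qquad \varepsilon_k=o(V^\delta)+o(V^{k/2}).
\]
Now take $\varphi=1$ in \eqref{eq:cum}. Since $\sum_{k\geqslant1}(-1)^{k-1}(e^z-1)^k/k=z$,
\[
\sum_{n\geqslant1}c_n(\#_X)\frac{z^n}{n!}=z\lambda\Tr A+\sum_{k\geqslant1}\frac{(-1)^{k-1}}k\,\varepsilon_k\,(e^z-1)^k .
\]
So for $n\geqslant2$ the cumulant $c_n(\#_X)$ is a fixed linear combination of $\varepsilon_1,\dots,\varepsilon_n$. By (i) it is $o(V^{n/2})$ whenever $n\geqslant\max(3,2\delta)$, and Lemma~\ref{lem:janson} applies.
\end{proof}

\section{CLT for the $\mathrm{Sine}_4$ and $\mathrm{Sine}_1$ processes}\label{sec:sine}

Restrict the process to $X=\bigcup_i(p_iL,q_iL)$, and let $\chi_i$ be the indicator of the $i$-th interval. In this section a \emph{step function} is a linear combination of the $\chi_i$ with coefficients independent of $L$. A \emph{word} is a fixed, possibly empty, product of the operators $A,\chi_1,\dots,\chi_M$. If $f$ is a function on $\mathbb R$ and $c$ is one of the endpoints $p_iL,q_iL$, then $f_c$ denotes the restriction of $f(\cdot-c)$ to $X$.

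The functions $S$ and $\sigma$ are bounded and $O(1/|x|)$, so they lie in $L^2(\mathbb R)$. We have $\widehat S=\chi_{(-1/2,1/2)}$ and $\sigma'=S-\delta_0$. Hence $\|S\|_{L^2}=1$, $0\leqslant A=A^\dagger\leqslant1$, and the convolutions with $S'$ and $\sigma$ have norms at most $\pi$ and $1/\pi$. The operator $A$ is trace class, and all kernels are bounded on $X\times X$. Thus $\tau_k(\psi)=\Tr[(\psi K)^k]_{11}$.

For $\mathrm{Sine}_1$ we interchange the off-diagonal entries of the kernel. This exchanges the diagonal entries of each cyclic product, so it leaves $\tau_k(\psi)$ unchanged. Accordingly, we apply Lemma~\ref{lem:schur} with
\[
(b,d)=(IS,S')\quad\text{for }\mathrm{Sine}_4,\qquad (b,d)=(S',\sigma)\quad\text{for }\mathrm{Sine}_1,
\]
all functions being evaluated at $x-y$.

\begin{lemma}\label{lem:sine}
Let $\psi$ be a step function, $s=\lambda t\psi$ and $w=(1+t\psi)^{2\lambda}-1$. For both processes $G=1+wA-\mathcal E$, where the series $\mathcal E$ has no constant term, its coefficients have finite rank, and
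\[
\Tr(W_1\mathcal E\cdots W_l\mathcal E)=O(1)
\]
for every $l\geqslant1$ and all words $W_1,\dots,W_l$.
\end{lemma}

We prove this in the next two subsections. There $\chi=\chi_{(p,q)}$ stands for one of the $\chi_i$, and $W,W'$ stand for words.

\subsection{The $\mathrm{Sine}_4$ process}
Integration by parts gives
\begin{align*}
(A\chi B-B\chi A)(x,y)&=-\big[IS(x-r)\,IS(r-y)\big]_{r=p}^{r=q},\\
(D\chi B-A\chi A)(x,y)&=-\big[S(x-r)\,IS(r-y)\big]_{r=p}^{r=q}.
\end{align*}
Also $(1+sA)^2-sAsA=1+wA$. So the coefficients of $\mathcal E$ are fixed linear combinations of operators $u\otimes IS_c$ with $u=WS_c$ or $u=WDW'IS_c$. As in \eqref{eq:rankone}, it suffices to prove that $\langle u,IS_{c'}\rangle=O(1)$ for all such $u$ and all endpoints $c'$.

Let $\mathcal V$ be the space of $L$-dependent functions on $X$ that are the sum of a step function and a remainder of $L^2$ norm $O(1)$. It contains $IS_c=\frac12\sgn_c+\sigma_c$, a splitting also used in \cite{WX}. Since $A$ maps the function $\chi$ to $IS_p-IS_q$, all words and their adjoints preserve $\mathcal V$. It remains to check that
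\[
\langle S_c,v\rangle=O(1),\qquad\langle Dv,v'\rangle=O(1)\qquad(v,v'\in\mathcal V).
\]
The first bound holds because $S\in L^2(\mathbb R)$ and its primitive $IS$ is bounded. Since $D$ maps the function $\chi$ to $S_p-S_q$, the second bound follows from the first if $v$ is a step function. Since $D^*=-D$, it also follows if $v'$ is a step function. For the two remainders it follows from $\|D\|\leqslant\pi$.

\subsection{The $\mathrm{Sine}_1$ process}
Here integration by parts gives
\begin{align*}
(A\chi B-B\chi A)(x,y)&=\big[S(x-r)\,S(r-y)\big]_{r=p}^{r=q},\\
(D\chi B-A\chi A+\chi A)(x,y)&=\big[\sigma(x-r)\,S(r-y)\big]_{r=p}^{r=q},
\end{align*}
where the term $\chi A$ comes from the jump of $\sigma$. Also $(1+sA)^2-s(AsA-sA)=1+wA$. So the coefficients of $\mathcal E$ are fixed linear combinations of operators $u\otimes S_c$ with $u=W\sigma_c$ or $u=WDW'S_c$. All these vectors have norm $O(1)$, and Lemma~\ref{lem:sine} is proved. \qed

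\begin{remark*}
Without the interchange, the kernel of $A\chi B-B\chi A$ would contain the term $(\chi(x)-\chi(y))\,IS(x-y)$ in addition to boundary terms. That term vanishes on $X\times X$ only when $M=1$.
\end{remark*}

\subsection{CLT for step functions}

\begin{proof}[Proof of Theorem \ref{thm:step}]
Expand $G^{-1}$ in powers of $\mathcal E$. Lemmas~\ref{lem:schur} and~\ref{lem:sine} give
\[
\sum_{k\geqslant1}(-1)^{k-1}\tau_k(\psi)\,t^k=\Tr\big((w-s)A(1+wA)^{-1}\big)+O(1).
\]
For both processes $t\,\partial_tw=2(w-s)$, so the trace on the right is $\frac12t\,\partial_t\Tr\log(1+wA)$. Dividing the coefficient of $t^k$ by $k$, we obtain
\[
\sum_{k\geqslant1}\frac{(-1)^{k-1}}k\,\tau_k(\psi)\,t^k=\frac12\Tr\log(1+wA)+O(1).
\]
The error at order $t^k$ is a homogeneous polynomial of degree $k$ in the $M$ values of $\psi$. It is bounded in $L$ at each point, so its coefficients are bounded. We may therefore substitute $t\psi=e^{z\varphi_L}-1$, and \eqref{eq:cum} becomes
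\begin{equation}\label{eq:compare}
\sum_{n\geqslant1}c_n(S_{\varphi_L})\frac{z^n}{n!}=\frac12\Tr\log\big(1+(e^{2\lambda z\varphi_L}-1)A\big)+O(1).
\end{equation}

What is left is the usual estimate for the scalar sine kernel, as in \cite{CL,So,WX}. By \eqref{eq:compare}, $\Var(S_{\varphi_L})$ differs by $O(1)$ from $2\lambda^2$ times
\begin{equation}\label{eq:var}
\Tr(\varphi_L^2A)-\Tr\big((\varphi_LA)^2\big)=\frac12\int_{\mathbb R}S(r)^2\,\|\varphi_L(\cdot+r)-\varphi_L\|_{L^2(\mathbb R)}^2\,dr .
\end{equation}
The function $r\mapsto\|\varphi(\cdot+r)-\varphi\|_{L^2(\mathbb R)}^2$ is continuous, positive for $r\neq0$, proportional to $|r|$ near $0$, and constant for large $|r|$. By scaling, the squared norm in \eqref{eq:var} is $\asymp\min(|r|,L)$. Hence \eqref{eq:var} and $\Var(S_{\varphi_L})$ are both $\asymp\log L$.

Put $A_i=\chi_iA\chi_i$. The same estimate for a single interval gives
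\[
\Tr(A_i-A_i^2)=\iint_{\mathbb R^2}\chi_i(x)\big(1-\chi_i(y)\big)S(x-y)^2\,dx\,dy=O(\log L).
\]
In particular, the Hilbert--Schmidt norm of $\chi_iA\chi_j$ is $O(\sqrt{\log L})$ for $i\ne j$. It follows that
\[
\Tr(\chi_{i_1}A\cdots\chi_{i_k}A)=\int\chi_{i_1}\cdots\chi_{i_k}\,dx+O(\log L).
\]
Indeed, if all indices equal $i$, we use $0\leqslant\Tr(A_i-A_i^k)\leqslant(k-1)\Tr(A_i-A_i^2)$. Otherwise the integral vanishes, and the cyclic product contains two factors $\chi_iA\chi_j$ with $i\neq j$.

Expanding the logarithm, we see that the right side of \eqref{eq:compare} equals $\lambda z\int\varphi_L\,dx+O(\log L)$. Thus $c_n(S_{\varphi_L})=O(\log L)=o(\Var(S_{\varphi_L})^{n/2})$ for $n\geqslant3$, and Lemma~\ref{lem:janson} completes the proof.
\end{proof}

\end{document}
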